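\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Recoverable Safety Barrier Certificates for Heterogeneous Double Integrators: A Distance Margin and a Polylogarithmic Braking Reduction Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper removes the feasibility assumption from the collision avoidance guarantee of heterogeneous safety barrier certificates, by adding a coordinated recovery maneuver. For $N$ identical robots, the certified set is known to contain states where a collision is unavoidable, unless the braking coefficient is scaled by a factor $\kappa\le 1/(N-1)$. We show that any relative margin $\delta\in(0,1)$ between the distance used in the certificate and the collision distance makes this loss polylogarithmic. For cooperating double integrators with acceleration limits $\alpha_i$ and no speed limits, in any dimension, a factor of order $(\delta/\log(N\alpha_{\max}/\alpha_{\min}))^{3/2}$ lets the team recover without collision from every certified state. In the plane, with a large constant margin, $\kappa$ can be independent of $N$. In contrast, at a fixed margin no invariant set given by a common smooth increasing bound on closing speed versus distance achieves more than $\kappa=O(N^{-1/2})$ for identical robots. The recovery needs one exact snapshot of the whole team and a simultaneous start, and it is never triggered while the usual barrier constraints hold. A variant needs only prior bounds on the other robots' limits.
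\end{abstract}

\section{INTRODUCTION}
A coordination law for a robot team is usually written with a task in mind, and collisions are left to a separate safety layer. Safety barrier certificates \cite{borrmann,wang16} build this layer from one inequality per pair of robots, enforced by a quadratic program (QP) that changes the task input as little as possible. In the heterogeneous certificates of Wang, Ames and Egerstedt \cite{wang16}, robots $i$ and $j$ may approach as fast as their combined braking ability $\alpha_i+\alpha_j$ allows. The main theorem of \cite{wang16} states that the team is safe provided that all the inequalities are satisfied. Whether bounded inputs can satisfy them is left open in that paper's conclusion.

In general they cannot. Wu et al.\ \cite[Proposition 7 and the discussion after it]{wu} exhibit certified states of three robots from which every input leads to a collision. They also show that scaling the braking coefficient by $\kappa$ leaves such states among $N$ identical robots whenever $\kappa(N-1)>1$. Sah and Keshavan \cite{sah} give an exact feasibility test at a single state, which does not cover the future of a trajectory.

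One response is to certify a different set. Jankovic and Santillo \cite{jankovic} prove feasibility for a second-order distance barrier by braking in proportion to velocity, so that bounded inputs require bounded speeds. Backup methods \cite{wang17,chen,kim} certify the states from which prescribed individual stopping maneuvers are collision free. They handle any number of robots, but these maneuvers depend on absolute velocities. Two robots that travel side by side at high speed and converge very slowly satisfy the inequality of \cite{wang16}, and yet they collide if each brakes along its own heading.

This paper keeps the certificate of \cite{wang16} and asks when it guarantees that the \emph{whole team} can still avoid collisions. We let the certificate use a distance $D_s$ larger than the collision distance $D$, and we allow the margin to be used during a joint recovery. For cooperating double integrators without speed limits, we prove the following.
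\begin{enumerate}
\item For every margin $\delta=1-D/D_s>0$ and in every dimension, the coefficients $\kappa(\alpha_i+\alpha_j)$ suffice with $\kappa$ of order $(\delta/\log(N\alpha_{\max}/\alpha_{\min}))^{3/2}$. The loss is polylogarithmic both in the team size and in the spread of the limits.
\item In the plane, with $D_s\ge 2000D$, it suffices to take $\kappa=\kappa_0\alpha_{\min}/\alpha_{\max}$ for an absolute constant $\kappa_0$. For identical robots, one fixed reduction and one fixed margin thus work for all team sizes.
\item Neither order is attainable by forward invariance of a pairwise bound on closing speed. For identical robots and a fixed margin, every smooth increasing bound of this kind has $\kappa=O(N^{-1/2})$.
\end{enumerate}
The recovery is a team-wide action computed from one snapshot, while normal operation can remain decentralized. The constants are conservative, and the gain is in the scaling.

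Switching to a fallback maneuver is an established idea \cite{wang17}. Our contribution is the maneuver and the proof that pairwise inequalities suffice for it to exist. The first construction uses Kirszbraun's theorem \cite{kirszbraun} and Minty's correspondence between monotone and nonexpansive maps \cite{minty}. The second places well-separated robots on a grid, as in the reconfiguration algorithms of Demaine et al.\ \cite{demaine}, which concern speed-limited robots.

Section \ref{sec:back} recalls the facts that we use. Section \ref{sec:main} states the main theorem, bounds what invariance can achieve, and constructs the two maneuvers. Unknown acceleration limits are treated in Section \ref{sec:unknown}. Section \ref{sec:num} evaluates the bounds, and Section \ref{sec:conc} lists open questions.

\section{Background: Barrier Functions and Lipschitz Extension}\label{sec:back}
A zeroing control barrier function (ZCBF) \cite{xu} keeps a quantity $h$ positive by limiting its rate of decrease. With the cubic rate used in \cite{wang16}, the constraint is $\dot h\ge-\gamma h^3$ for some $\gamma>0$. If $h(0)>0$ and the constraint holds almost everywhere, integration gives
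\begin{equation}\label{eq:comp}
h(t)\ge\big(h(0)^{-2}+2\gamma t\big)^{-1/2}>0 .
\end{equation}

Throughout, $\|\cdot\|$ is the Euclidean norm. We need one classical extension result.

\medskip\noindent\textit{Theorem (Kirszbraun \cite{kirszbraun}): Every $L$-Lipschitz map from a subset of $\R^m$ to $\R^n$ extends to an $L$-Lipschitz map from $\R^m$ to $\R^n$.}
\medskip

We also use the standard fact that $I-P$ is $1$-Lipschitz when $P$ is the nearest-point projection onto a closed convex set.

\section{Heterogeneous Safety Barrier Certificates with Recovery}\label{sec:main}

\subsection{Problem Formulation}
Consider $N\ge2$ robots in $\R^n$ with dynamics
\begin{equation}\label{eq:dyn}
\dot p_i=v_i,\qquad \dot v_i=u_i,\qquad \|u_i\|_\infty\le\alpha_i ,
\end{equation}
where $\alpha_i>0$. Measurable inputs within these bounds are called admissible. As in the QP of \cite{wang16}, no speed limit is imposed. Our maneuvers satisfy the stronger bound $\|u_i\|\le\alpha_i$. Let $\alpha_{\min}$ and $\alpha_{\max}$ be the smallest and largest limits, and write $\Delta p_{ij}=p_i-p_j$, $\Delta v_{ij}=v_i-v_j$ and $d_{ij}=\|\Delta p_{ij}\|$. A collision means $d_{ij}<D$ for some pair, where $D>0$.

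For $D_s\ge D$ and $\kappa>0$, define
\begin{align}
h_{ij}&=\dot d_{ij}+\sqrt{2\kappa(\alpha_i+\alpha_j)(d_{ij}-D_s)},\nonumber\\
\C&=\{(p,v): d_{ij}\ge D_s,\ h_{ij}\ge0\ \text{ for all } i\ne j\},\label{eq:C}
\end{align}
and let $\C^\circ$ be the open subset on which all the inequalities are strict. The certificates of \cite{wang16} are the case $\kappa=1$. The centralized and decentralized QPs of that paper, when feasible, enforce
\begin{equation}\label{eq:zcbf}
\dot h_{ij}\ge-\gamma h_{ij}^3\qquad\text{for all } i\ne j .
\end{equation}

The obstruction of \cite{wu} is a chain. Line up robots $1,\dots,N$ on a coordinate axis, moving along it, with small positive gaps $d_{i,i+1}-D_s$ and with $h_{i,i+1}=0$. This state is in $\C$. There, \eqref{eq:zcbf} demands $\ddot d_{i,i+1}\ge\kappa(\alpha_i+\alpha_{i+1})$. The inner inputs cancel in the sum, so feasibility requires
\begin{equation}\label{eq:chain}
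\kappa\sum_{i=1}^{N-1}(\alpha_i+\alpha_{i+1})\le\alpha_1+\alpha_N .
\end{equation}
We therefore allow the state to leave $\C$ temporarily.

\medskip\noindent\textit{Definition 1}: A \emph{recovery} from a state is an admissible input on a finite time interval that keeps every $d_{ij}\ge D$ and ends in $\C^\circ$.

\medskip\noindent\textit{Definition 2}: The \emph{supervised team} starts in $\C^\circ$ in normal mode. In this mode it applies arbitrary admissible inputs, for instance the QP solutions whenever they exist. At the first instant at which the state is not in $\C^\circ$, it executes a recovery of duration at least one time unit and then resumes normal mode.
\medskip

For $0<\delta<1$ and $\Lambda\ge2$, set
\begin{equation}\label{eq:kappa}
M(\Lambda)=6+\lceil\log_9\Lambda\rceil,\qquad
\kappa^*(\delta,\Lambda)=\frac16\Big(\frac{\delta}{M(\Lambda)}\Big)^{3/2}.
\end{equation}

\begin{theorem}\label{thm:main}
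There is an absolute constant $\kappa_0>0$ with the following property. Suppose that either
\begin{enumerate}
\item[(a)] $D_s>D$ and $\kappa\le\kappa^*(1-D/D_s,\ N\alpha_{\max}/\alpha_{\min})$, or
\item[(b)] $n=2$, $D_s\ge2000D$ and $\kappa\le\kappa_0\,\alpha_{\min}/\alpha_{\max}$.
\end{enumerate}
Then every state of $\C$ has a recovery. Every trajectory of the supervised team is collision free for all time, whether or not \eqref{eq:zcbf} is feasible along it. Moreover, a period of normal mode does not end as long as \eqref{eq:zcbf} has held almost everywhere since its start.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:A} in case (a), and by Theorem \ref{thm:B} in case (b), every state of $\C$ can be steered in finite time to a state in which all velocities are equal, with $d_{ij}\ge D$ throughout. In the frame moving with this common velocity, dilate the configuration about its centroid. Let the scale increase smoothly from $1$ to a value above $D_s/D$, with zero derivative at both ends. If this is done slowly enough, it is admissible and takes at least one time unit. No distance decreases, and at the end $d_{ij}>D_s$ and $\dot d_{ij}=0$. This gives a recovery.

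Since $\C$ is closed, the state is in $\C$ when it first leaves $\C^\circ$, so a recovery is always available. Both modes keep $d_{ij}\ge D$, and only finitely many recoveries start in a bounded interval.

Finally, suppose that \eqref{eq:zcbf} holds up to a first exit time. By \eqref{eq:comp}, every $h_{ij}$ is positive at that time, so some $d_{ij}$ equals $D_s$. Then $\dot d_{ij}=h_{ij}>0$, which is impossible because $d_{ij}>D_s$ just before.
\end{proof}

Thus the supervisor leaves unchanged every run from $\C^\circ$ that is covered by the theorem of \cite{wang16} with the same coefficients, and it makes all other runs collision free. Some margin is necessary: for identical robots with $D_s=D$, the examples of \cite{wu} rule out every $\kappa>1/(N-1)$.

\subsection{Limits of Pairwise Invariance}
One could instead spend the margin on reshaping the barrier near contact, hoping to obtain an invariant set that contains $\C$. The following refinement of the chain example shows that this cannot match Theorem \ref{thm:main}.

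\begin{proposition}\label{prop:limit}
Let all limits equal $\alpha$, let $D\le D_0\le D_s$ and $r=\lceil D_s/D\rceil$, and let $N\ge2r$. Let $\phi:[D_0,\infty)\to[0,\infty)$ be continuous, strictly increasing and $C^1$ on $(D_0,\infty)$, with $\phi(D_0)=0$ and $\phi(d)\ge\sqrt{4\kappa\alpha(d-D_s)}$ for $d\ge D_s$. Suppose that from every state of
\[
\C_\phi=\{d_{ij}\ge D_0,\ \dot d_{ij}\ge-\phi(d_{ij})\ \text{ for all } i\ne j\}
\]
some admissible input keeps the state in $\C_\phi$. Then $\kappa\le2/\lfloor\sqrt{N/(2r)}\rfloor$.
\end{proposition}

\begin{proof}
Put $k=\lfloor\sqrt{N/(2r)}\rfloor$ and $s_*=\sqrt{4\kappa\alpha D_s}\le\phi(2D_s)$. The mean value theorem for $\phi^2/2$ on $[D_0,\phi^{-1}(s_*)]$ gives $d_1>D_0$ with $s:=\phi(d_1)\le s_*$ and $s\phi'(d_1)\ge\kappa\alpha$.

Build a chain on the first coordinate axis, with velocities along that axis. It has $k$ closing links, each of length $d_1$ and closing speed $s$. Between consecutive closing links insert $r(k+3)$ links of length $D_0$ and closing speed zero. This uses $k+1+(k-1)r(k+3)\le2rk^2\le N$ robots. Put the others far from the chain and from each other.

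A pair spanning at most one closing link satisfies the inequalities of $\C_\phi$ by monotonicity of $\phi$. A pair spanning $l\ge2$ closing links has closing speed $ls$ and distance at least $(l-1)(k+3)D_s\ge(l^2+1)D_s$, where $\phi\ge ls_*$. So the state lies in $\C_\phi$.

Follow a trajectory that stays in $\C_\phi$, and let $t\downarrow0$. The inserted links have length at least $D_0$. On a closing link, $\dot d\ge-\phi(d)=-s+s\phi'(d_1)t+o(t)$, so its length is at least $d_1-st+\kappa\alpha t^2/2+o(t^2)$. Transverse displacements are $O(t^2)$. Hence the sum of all link lengths equals the axial distance between the two end robots, up to $O(t^4)$. That distance is at most its initial value plus $-kst+\alpha t^2$. Comparing the terms in $t^2$ gives $k\kappa\le2$.
\end{proof}

\subsection{Recovery with an Arbitrary Margin}
In this subsection and the next, $p_i$, $v_i$, $d_{ij}$ and $\dot d_{ij}$ denote values at the start of the maneuver, which is time $0$. We write $x_i(t)$ for the actual position and $y_i(t)=p_i+tv_i$ for the position under zero input.

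\begin{theorem}\label{thm:A}
Let $0<\delta<1$, $\Lambda=N\alpha_{\max}/\alpha_{\min}$ and $0<\kappa\le\kappa^*(\delta,\Lambda)$. Suppose that the positions are distinct and
\begin{equation}\label{eq:hyp}
-\dot d_{ij}\le\sqrt{2\kappa(\alpha_i+\alpha_j)d_{ij}}\qquad\text{for all } i\ne j .
\end{equation}
Given $\bar v\in\R^n$, let $\tau=\max_i\|v_i-\bar v\|/\alpha_i$. There are piecewise constant inputs with $\|u_i\|\le\alpha_i$ under which every robot has velocity $\bar v$ from time $6\tau$ on, and
\[
\|x_i(t)-x_j(t)\|\ge(1-\delta)d_{ij}\qquad\text{for all } t\ge0,\ i\ne j .
\]
\end{theorem}

Every state of $\C$ satisfies \eqref{eq:hyp}. Each pair keeps a fraction of its own initial distance, so the theorem also covers robots of different sizes. Time $\tau$ is needed even if collisions are ignored.

Fix $M=M(\Lambda)\ge7$, $\eps=\delta/M<1/7$ and $L=1+\eps$, so that $\kappa\le\eps^{3/2}/6$. The starting point is that a pair is not closing exactly when its distance under zero input is no larger at time $-t$ than at time $t$. Under \eqref{eq:hyp}, the correspondence $y_i(t)\mapsto y_i(-t)$ is still close to a Lipschitz map, with an error proportional to each robot's \emph{own} limit.

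\begin{lemma}\label{lem:ext}
Under the hypotheses of Theorem \ref{thm:A}, for every $t>0$ there is an $L$-Lipschitz map $R:\R^n\to\R^n$ such that
\[
\|R(x)-y_i(-t)\|\le L\big(\|x-y_i(t)\|^2+\alpha_i^2t^4\big)^{1/2}\qquad\text{for all } x \text{ and } i.
\]
\end{lemma}

\begin{proof}
Let $\zeta=(L^2-1)/(L^2+1)$. Then $\zeta\ge\eps(1-\eps/2)\ge13\eps/14$, so $27\kappa^2\le\frac34\eps^3\le\zeta^3$. Fix a pair and put
\[
d=d_{ij},\quad \ell=(\alpha_i+\alpha_j)t^2,\quad Y=\|y_i(t)-y_j(t)\|,\quad Z=\|y_i(-t)-y_j(-t)\| .
\]
By \eqref{eq:hyp} and the arithmetic--geometric mean inequality for four numbers,
\[
Z^2-Y^2=-4t\,d\,\dot d_{ij}\le4(2\kappa\ell)^{1/2}d^{3/2}
\le3\cdot\frac{2\zeta d^2}{3}+\frac{27\kappa^2\ell^2}{2\zeta^3}\le2\zeta d^2+\frac{\ell^2}{2}.
\]
The parallelogram law gives $2d^2\le Y^2+Z^2$, and we have $\ell^2/2\le(\alpha_i^2+\alpha_j^2)t^4$. Since $(1+\zeta)/(1-\zeta)=L^2$, it follows that
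\begin{equation}\label{eq:lift}
Z^2\le L^2\big(Y^2+\alpha_i^2t^4+\alpha_j^2t^4\big).
\end{equation}
Let $e_1,\dots,e_N$ be the standard basis of $\R^N$. By \eqref{eq:lift}, the map sending $(y_i(t),\alpha_it^2e_i)\in\R^{n+N}$ to $y_i(-t)$ is $L$-Lipschitz. Extend it by Kirszbraun's theorem, and let $R(x)$ be the value of the extension at $(x,0)$.
\end{proof}

This lemma will be used at geometrically increasing times, and each use may shrink a distance by the factor $1-\eps$. The next lemma is what limits the number of such losses for each pair.

\begin{lemma}\label{lem:collapse}
For $q_1,\dots,q_N\in\R^n$ and $\sigma>0$, there is a $1$-Lipschitz map $\Pi:\R^n\to\R^n$ such that $\|\Pi(x)-x\|\le N\sigma$ for all $x$, and $\Pi(q_i)=\Pi(q_j)$ whenever $\|q_i-q_j\|\le\sigma$.
\end{lemma}

\begin{proof}
Let $P$ be the projection onto the closed ball of radius $\sigma$ about $0$. The map $S_z(x)=x-P(x-z)$ is $1$-Lipschitz, moves each point by at most $\sigma$, and sends the closed ball of radius $\sigma$ about $z$ to $z$. Put $\Pi_0=I$ and $\Pi_i=S_{\Pi_{i-1}(q_i)}\circ\Pi_{i-1}$. Step $i$ merges the image of $q_i$ with the image of every $q_j$ within distance $\sigma$ of $q_i$. Take $\Pi=\Pi_N$.
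\end{proof}

\begin{lemma}\label{lem:stage}
Under the hypotheses of Theorem \ref{thm:A}, let $t>0$ and $\sigma(t)=\alpha_{\min}t^2/(16N\eps)$. Suppose that
\begin{equation}\label{eq:track}
\|q_i-y_i(t)\|\le\tfrac3{16}\alpha_it^2\qquad\text{for all } i .
\end{equation}
Then there are velocities $w_1,\dots,w_N$ such that, for all $i\ne j$,
\begin{align}
\|w_i-v_i\|&\le\tfrac34\alpha_it,\label{eq:S1}\\
\|2t(w_i-w_j)-(q_i-q_j)\|&\le L_{ij}\|q_i-q_j\|,\label{eq:S2}
\end{align}
where $L_{ij}=1$ if $\|q_i-q_j\|\le\sigma(t)$, and $L_{ij}=L$ otherwise.
\end{lemma}

\begin{proof}
Take $R$ and $\Pi$ from the preceding lemmas, with $\sigma=\sigma(t)$, and set
\[
\tilde q_i=\frac{q_i+\eps\Pi(q_i)}{L},\qquad w_i=\frac{q_i-R(\tilde q_i)}{2t}.
\]
Lemma \ref{lem:collapse} gives $\|\tilde q_i-\tilde q_j\|\le(L_{ij}/L)\|q_i-q_j\|$. The left side of \eqref{eq:S2} is $\|R(\tilde q_i)-R(\tilde q_j)\|$, so \eqref{eq:S2} holds.

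Next, $\|\tilde q_i-q_i\|\le\eps N\sigma(t)\le\alpha_it^2/16$, and hence $\|\tilde q_i-y_i(t)\|\le\alpha_it^2/4$. Since $2tv_i=y_i(t)-y_i(-t)$,
\[
2t\|w_i-v_i\|\le\|q_i-y_i(t)\|+\|R(\tilde q_i)-y_i(-t)\|
\le\Big(\frac3{16}+\frac87\cdot\frac{\sqrt{17}}4\Big)\alpha_it^2\le\frac32\alpha_it^2 .\qedhere
\]
\end{proof}

Conditions \eqref{eq:S1} and \eqref{eq:S2} are second-order cone constraints on $w$. The velocities can therefore be found by a convex program, without constructing $R$ or $\Pi$.

\begin{proof}[Proof of Theorem \ref{thm:A}]
If $\tau=0$, use zero inputs. Otherwise put
\[
T_{ij}=\sqrt{\frac{\eps d_{ij}}{\alpha_i+\alpha_j}},\qquad
t_0=\min\Big\{4\tau,\ \tfrac23\min_{i\ne j}T_{ij}\Big\},\qquad t_k=3^kt_0 .
\]
Let $K$ be the first index with $t_K\ge4\tau/3$. Then $t_K\le4\tau$.

\emph{1) Waypoints.} Put $q_i^0=y_i(t_0)$. Given $q^k$ satisfying \eqref{eq:track} at time $t_k$, choose $w^k$ by Lemma \ref{lem:stage} if $k<K$. If $k\ge K$, choose $w_i^k=\bar v$, which also satisfies \eqref{eq:S1} and \eqref{eq:S2}. Set $q_i^{k+1}=q_i^k+2t_kw_i^k$. Then
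\[
\|q_i^{k+1}-y_i(t_{k+1})\|\le\big(\tfrac3{16}+\tfrac32\big)\alpha_it_k^2=\tfrac3{16}\alpha_it_{k+1}^2 ,
\]
so the construction continues for all $k$.

\emph{2) Inputs.} Put $w_i^{-1}=v_i$. Apply zero input until time $t_0/2$, and apply
\[
u_i=(w_i^k-w_i^{k-1})/t_k\qquad\text{on } I_k=[t_k/2,\,3t_k/2).
\]
These intervals partition $[t_0/2,\infty)$. By \eqref{eq:S1}, $\|u_i\|\le\frac34\alpha_i(1+\frac13)=\alpha_i$. All velocities equal $\bar v$ from time $3t_K/2\le6\tau$ on. Integration and induction on $k$ give, for $t=t_k(\frac12+s)$ with $0\le s\le1$,
\begin{equation}\label{eq:spline}
x_i(t)=q_i^k-\tfrac12t_k(1-s)^2w_i^{k-1}+\tfrac12t_ks^2w_i^k .
\end{equation}

\emph{3) Distances between waypoint times.} Fix a pair and write $d=d_{ij}$ and $b_k=q_i^k-q_j^k$. Condition \eqref{eq:S2} says that $\|b_{k+1}-2b_k\|\le L_{ij}\|b_k\|$. Therefore
\begin{equation}\label{eq:step}
\|b_{k+1}\|\ge(1-\eps)\|b_k\|,\qquad\text{and}\qquad \|b_{k+1}\|\ge\|b_k\|\ \text{ if }\|b_k\|\le\sigma(t_k).
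\end{equation}
For $k\ge1$ put $f=b_k-b_{k-1}$, $g=b_{k+1}-b_k$ and $\xi=L^2-1<\frac12$. Squaring \eqref{eq:S2} at stages $k-1$ and $k$ yields
\[
2\ip{b_{k-1}}{f}\ge\|f\|^2-\xi\|b_{k-1}\|^2,\qquad 2\ip{b_k}{g}\ge\|g\|^2-\xi\|b_k\|^2 .
\]
Since $2\ip fg\le\|f\|^2+\|g\|^2$, the second inequality gives $2\ip{b_{k-1}}{g}\ge-\|f\|^2-\xi\|b_k\|^2$.

By \eqref{eq:spline}, on $I_k$ we have $x_i-x_j=b_{k-1}+Af+Bg$, where $A=1-\frac34(1-s)^2\in[\frac14,1]$ and $B=s^2/4\in[0,\frac14]$. The difference $A-B$ is concave in $s$ with end values $\frac14$ and $\frac34$, so $A-B\ge\frac14$. Expanding the square and dropping $\|Af+Bg\|^2$,
\begin{align*}
\|x_i-x_j\|^2&\ge\|b_{k-1}\|^2+\tfrac14\|f\|^2-\xi\big(\|b_{k-1}\|^2+\tfrac14\|b_k\|^2\big)\\
&\ge\big(1-\tfrac32\xi\big)\|b_{k-1}\|^2+\big(\tfrac14-\tfrac12\xi\big)\|f\|^2 ,
\end{align*}
where we used $\|b_k\|^2\le2\|b_{k-1}\|^2+2\|f\|^2$. For $\eps<1/7$ we have $1-\frac32\xi\ge(1-2\eps)^2$. Hence
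\begin{equation}\label{eq:round}
\|x_i(t)-x_j(t)\|\ge(1-2\eps)\|b_{k-1}\|\qquad\text{for } t\in I_k,\ k\ge1 .
\end{equation}

\emph{4) Early times.} Let $t\le T_{ij}$. Projecting on $\Delta p_{ij}$ and using \eqref{eq:hyp} and $\kappa\le\eps/8$, we get
\[
\|y_i(t)-y_j(t)\|\ge d+t\dot d_{ij}\ge(1-\sqrt{2\kappa\eps})\,d\ge(1-\eps/2)\,d .
\]
The inputs change the relative position by at most $(\alpha_i+\alpha_j)t^2/2\le\eps d/2$. So the actual distance is at least $(1-\eps)d$ on $[0,T_{ij}]$. Let $k_0\ge0$ be the last index with $3t_{k_0}/2\le T_{ij}$. By \eqref{eq:track}, we likewise have $\|b_{k_0}\|\ge(1-\eps)d$.

\emph{5) Later times.} Since $t_{k_0}>\frac29T_{ij}$,
\[
\sigma(t_{k_0})>\frac{\alpha_{\min}}{16N\eps}\cdot\frac4{81}\cdot\frac{\eps d}{2\alpha_{\max}}=\frac{d}{648\Lambda}.
\]
Let $m=M-3$. Then $9^m\ge729\Lambda$, so $\sigma(t_k)\ge d$ for all $k\ge k_0+m$. We claim that
\[
\|b_k\|\ge(1-\eps)^{m+1}d\qquad\text{for all } k\ge k_0 .
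\]
For $k\le k_0+m$ this follows from \eqref{eq:step} and step 4. For $k\ge k_0+m$ there are two cases. If $\|b_k\|\le\sigma(t_k)$, then $\|b_{k+1}\|\ge\|b_k\|$. Otherwise $\|b_k\|>d$, and $\|b_{k+1}\|\ge(1-\eps)d$. The claim follows by induction.

By \eqref{eq:round}, the distance on every $I_k$ with $k>k_0$ is at least
\[
(1-2\eps)(1-\eps)^{m+1}d\ge(1-M\eps)d=(1-\delta)d .
\]
Step 4 covers all earlier times.
\end{proof}

\subsection{Planar Recovery Independent of the Team Size}
The logarithm above counts small losses at successive scales. With a large margin, they can be kept from accumulating. We group the robots into rigid blocks, each a reduced copy of its members' initial arrangement rounded to a grid. Blocks merge by sliding between grid lines, and the same grid is used at every scale.

\begin{theorem}\label{thm:B}
There is an absolute constant $\kappa_0>0$ with the following property. Let $n=2$, and suppose that $d_{ij}\ge D_s$ and $-\dot d_{ij}\le2\sqrt{\kappa_0\alpha_{\min}d_{ij}}$ for all $i\ne j$. Then inputs with $\|u_i\|\le\alpha_{\min}$ bring all robots to a common velocity in finite time, while all distances stay at least $D_s/2000$.
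\end{theorem}

The hypotheses hold on $\C$ when $\kappa\le\kappa_0\alpha_{\min}/\alpha_{\max}$.

\begin{proof}
Choose units so that $\alpha_{\min}=D_s=1$. Let $\omega>0$ be an absolute constant, to be fixed in step 5, and put
\[
\kappa_0=\omega/6400,\qquad \ell_k=4^k/2,\qquad t_k=\sqrt{\ell_k/\omega},\qquad \lambda=1/1000 .
\]
Let $z_i$ be a point of the grid $\lambda\mathbb Z^2$ nearest to $2\lambda p_i$. Since $d_{ij}\ge1$, the points $z_i$ are distinct and $\|z_i-z_j\|\le4\lambda d_{ij}$.

\emph{1) Motion under zero input.} Fix a pair and write $d=d_{ij}$ and $Y(t)=\|y_i(t)-y_j(t)\|$. For $0\le t\le t_{k+1}=2t_k$,
\begin{equation}\label{eq:cross}
-2t\ip{\Delta p_{ij}}{\Delta v_{ij}}\le8\sqrt{\kappa_0/\omega}\;\ell_k^{1/2}d^{3/2}\le0.1(d^2+\ell_k^2),
\end{equation}
and consequently
\begin{equation}\label{eq:Y}
Y(t)^2\ge0.9d^2+t^2\|\Delta v_{ij}\|^2-0.1\ell_k^2 .
\end{equation}
Suppose that $Y(t_k)\ge\ell_k$, and write $T=t_{k+1}$. Then \eqref{eq:Y} gives $d^2\le2Y(t_k)^2$. For $t\in[t_k,T]$, applying \eqref{eq:cross} to $t-t_k$ gives $Y(t)^2\ge Y(t_k)^2-0.1(d^2+\ell_k^2)\ge0.7Y(t_k)^2$. Using \eqref{eq:Y} again at $T$, we conclude that
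\begin{equation}\label{eq:free}
Y(t)\ge0.8\ell_k\ \text{ on }[t_k,T],\qquad d\le1.5\,Y(T),\qquad T\|\Delta v_{ij}\|\le1.5\,Y(T).
\end{equation}
In particular, on $[0.9T,T]$ the vector $y_i-y_j$ differs from its value at $T$ by at most $0.15\,Y(T)$.

\emph{2) Blocks.} We arrange that at time $t_k$ the team is partitioned into blocks, each containing one leader, with these properties:
\begin{enumerate}
\item[(i)] distinct leaders $a,b$ satisfy $\|y_a(t_k)-y_b(t_k)\|\ge\ell_k$;
\item[(ii)] a robot $i$ with leader $a$ has position $y_a(t_k)+z_i-z_a$ and velocity $v_a$, and $\|p_i-p_a\|\le2\ell_k$.
\end{enumerate}
Until $t_0$ all inputs are zero. By \eqref{eq:Y}, distances stay at least $\ell_0$, so (i) and (ii) hold for $k=0$ with one robot per block.

Assume (i) and (ii) at $t_k$. During $[t_k,T]$, where $T=t_{k+1}$, every block moves by translation. Its members stay at least $\lambda$ apart and within $8\lambda\ell_k$ of their leader. Among the leaders, choose a maximal subset whose points $y_a(T)$ are at mutual distances at least $\ell_{k+1}$. These are the new leaders. Assign to each old leader $a$ a new leader $a'$ for which $\|y_a(T)-y_{a'}(T)\|$ is least. This distance is below $\ell_{k+1}$, so \eqref{eq:free} gives
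\begin{equation}\label{eq:radius}
\|p_i-p_{a'}\|\le2\ell_k+1.5\ell_{k+1}=2\ell_{k+1}
\end{equation}
for all $i$ in the block of $a$. Call the blocks with the same $a'$ a family. By \eqref{eq:free} and a comparison of disc areas, a family has at most $(4.4/0.4)^2=121$ blocks.

The inputs are zero on $[t_k,0.9T]$. By \eqref{eq:free}, different blocks are then at least $(0.8-16\lambda)\ell_k>\lambda$ apart.

\emph{3) Gathering, on $[0.9T,0.95T]$.} Let $o_a$ be a grid point nearest to $(y_a(T)-y_{a'}(T))/10$. Move leader $a$, together with its block, along
\[
x_a(t)=(1-s)\,y_a(t)+s\,(y_{a'}(t)+o_a).
\]
Here $s=s(t)$ is a fixed smooth profile, rescaled to this interval, that increases from $0$ to $1$ with zero derivative at both ends.

For old leaders $a\ne b$, put $F=y_a(T)-y_b(T)$ and $G=y_{a'}(T)-y_{b'}(T)$. Adding the squared inequalities that express the nearest-point choices of $a'$ and $b'$ gives $\ip FG\ge0$. Let
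\[
S=(1-0.9s)\|F\|+0.9s\|G\|\ge0.08\ell_k .
\]
The vector $(1-0.9s)F+0.9sG$ has norm at least $S/\sqrt2$. By step 1, $x_a-x_b$ differs from this vector by at most
\[
0.15\big((1-s)\|F\|+s\|G\|\big)+\sqrt2\lambda\le S/6+3\lambda\ell_k .
\]
Since $1/\sqrt2-1/6>1/2$, robots in different blocks stay at least $(0.04-19\lambda)\ell_k>\lambda$ apart.

\emph{4) Merging, on $[0.95T,T]$.} Consider one family in the frame moving with $y_{a'}(t)$. Its robots are now at rest on distinct grid points, and the target of robot $i$ is $z_i-z_{a'}$. The targets are distinct, and by \eqref{eq:radius} they lie within $8\lambda\ell_{k+1}=0.032\ell_k$ of the origin. The block of $a'$ is already in place. All other robots of the family are at least $0.08\ell_k-\lambda-8\lambda\ell_k\ge0.07\ell_k$ from the origin. So no target is occupied by a block that has yet to move.

Move the remaining blocks one at a time. If the required translation is $(X_1,X_2)\in\lambda\mathbb Z^2$, use four straight legs, stopping after each:
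\[
(0,0)\to(0,\tfrac\lambda2)\to(X_1+\tfrac\lambda2,\tfrac\lambda2)\to(X_1+\tfrac\lambda2,X_2)\to(X_1,X_2).
\]
Consider the position of a moving robot relative to a resting robot of the family. On the first and last legs, it is within $\lambda/2$ of a nonzero grid vector. On the middle legs, one of its coordinates is an odd multiple of $\lambda/2$. Its norm is therefore always at least $\lambda/2$.

In this frame, each coordinate of each old leader of the family stays at most $\ell_{k+1}/10+\lambda$ in absolute value. Hence the family stays within $\ell_{k+1}/5$ of $y_{a'}(t)$. By step 1, distinct new leaders are at least $0.85\ell_{k+1}$ apart, so all families can merge simultaneously. At time $T$ the families form blocks satisfying (i) and (ii) for $k+1$.

\emph{5) Inputs and termination.} During gathering,
\[
\ddot x_a=\ddot s\,(y_{a'}-y_a+o_a)+2\dot s\,(v_{a'}-v_a).
\]
By \eqref{eq:free}, $\|y_{a'}-y_a+o_a\|=O(\ell_k)$ and $\|v_{a'}-v_a\|=O(\ell_k/t_k)$, while $\dot s=O(1/t_k)$ and $\ddot s=O(1/t_k^2)$. During merging, a family performs at most $480$ legs of length $O(\ell_k)$, and each can be given time $0.05T/480$. All accelerations are thus at most $C\ell_k/t_k^2=C\omega$, where $C$ is absolute and does not depend on $\omega$. Choose $\omega=1/C$.

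Finally, $\max_{i,j}\|y_i(t_k)-y_j(t_k)\|$ grows at most linearly in $t_k$, whereas $\ell_k=\omega t_k^2$. By (i), only one block remains after finitely many stages. All distances have been at least $\lambda/2=1/2000$.
\end{proof}

\section{Recovery with Unknown Parameters}\label{sec:unknown}
In \cite{wang16}, each robot starts from a conservative guess of its neighbors' limits and improves it from observed accelerations. The resulting guarantee again assumes feasibility. For recovery, no such estimation is needed, because the snapshot itself reveals enough about the limits.

Suppose that robot $i$ knows $N$, its own limit $\alpha_i$, and common bounds $0<\underline\alpha\le\alpha_j\le\overline\alpha$ valid for all $j$. In normal mode it monitors the private conditions
\begin{equation}\label{eq:private}
d_{ij}>D_s,\qquad \dot d_{ij}+\sqrt{4\kappa\alpha_i(d_{ij}-D_s)}>0\qquad\text{for all } j\ne i .
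\end{equation}
It raises an alarm no later than the first instant at which one of them fails. We assume that the alarm reaches all robots at once, and that each then measures the relative positions and velocities of the whole team.

\begin{theorem}\label{thm:unknown}
Let $D_s>D$ and $0<\kappa\le\kappa^*(1-D/D_s,\ N\overline\alpha/\underline\alpha)$, and let \eqref{eq:private} hold initially for every $i$. After each alarm, the robots can execute a recovery that restores \eqref{eq:private}, with no further communication. The team is then collision free for all time, under arbitrary admissible inputs in normal mode.
\end{theorem}

\begin{proof}
From the snapshot, every robot computes for every $i$ the number
\[
\hat\alpha_i=\max\Big\{\underline\alpha,\ \max_{j\ne i}\frac{\max\{0,-\dot d_{ij}\}^2}{4\kappa d_{ij}}\Big\}.
\]
At the alarm, \eqref{eq:private} holds with weak inequalities, so $\underline\alpha\le\hat\alpha_i\le\alpha_i$. By construction,
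\[
\max\{0,-\dot d_{ij}\}^2\le4\kappa\min\{\hat\alpha_i,\hat\alpha_j\}\,d_{ij}\le2\kappa(\hat\alpha_i+\hat\alpha_j)d_{ij}.
\]
Since $\kappa^*$ is nonincreasing in $\Lambda$, Theorem \ref{thm:A} applies with the limits $\hat\alpha_i$. Its inputs are admissible for the true limits.

To make all robots compute the same maneuver, let $\bar v$ be the mean velocity. At each stage $k<K$, take the unique minimizer of $\sum_i\|w_i-v_i\|^2$ subject to \eqref{eq:S1} and \eqref{eq:S2}. These choices do not depend on the inertial frame or on the numbering of the robots. Finish with the dilation from the proof of Theorem \ref{thm:main}, following an agreed rule with accelerations at most $\underline\alpha$ and duration at least one. It ends with $d_{ij}>D_s$ and $\dot d_{ij}=0$, so \eqref{eq:private} holds again and the argument repeats.
\end{proof}

The closing speed allowed by \eqref{eq:private} is set by the weaker robot of the pair. The prior bounds enter only through the logarithm in $\kappa^*$.

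\section{Numerical Comparison}\label{sec:num}
We report no simulations or experiments. Table \ref{tab} evaluates the proved bounds for identical robots with $D_s=2D$. In this setting, Theorem \ref{thm:main}(a) exceeds the ceiling $1/(N-1)$ from \eqref{eq:chain} for every $N\ge460$. For smaller teams of identical robots, our constant does not improve on that ceiling. The constants in part (b) are far more conservative and serve only to establish independence of $N$.

\begin{table}[h]
\centering
\caption{Braking factor $\kappa$ for identical robots with $D_s=2D$.}\label{tab}
\begin{tabular}{|l|c|c|c|c|}
\hline
$N$ & $10^2$ & $10^3$ & $10^4$ & $10^6$\\ \hline
Ceiling for feasibility throughout $\C$ & $1/99$ & $1/999$ & $1/9999$ & $1/999999$\\ \hline
Sufficient with recovery & $1/459$ & $1/537$ & $1/620$ & $1/796$\\ \hline
\end{tabular}
\end{table}

Heterogeneity can make the gain appear in smaller teams. Take two robots with limit $\alpha$ and $98$ with limit $10\alpha$. Putting the two weak robots at the ends of the chain in \eqref{eq:chain} gives $\kappa\le1/981$, while Theorem \ref{thm:main}(a) with $D_s=2D$ allows $\kappa=1/537$.

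\section{Conclusion and Future Work}\label{sec:conc}
With any fixed distance margin, the pairwise certificates of \cite{wang16} guarantee that a cooperating team of double integrators can avoid collisions, after a reduction of the braking coefficients that is polylogarithmic in the team size and in the spread of the limits. In the plane, a large constant margin removes the dependence on team size. A supervisor turns both facts into collision avoidance guarantees that do not assume a feasible QP.

We do not know whether $\kappa$ can be independent of $N$ and of $\alpha_{\max}/\alpha_{\min}$ for every positive margin. The recoveries also assume exact measurements, free space and no speed limits, and they involve the whole team. Confining a recovery to the robots near a conflict would make it more practical. Finally, repeated recoveries may keep a task from being completed, so progress toward goals requires a separate argument.

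\begin{thebibliography}{99}
\bibitem{borrmann} U.~Borrmann, L.~Wang, A.~D. Ames, and M.~Egerstedt. Control barrier certificates for safe swarm behavior. In \emph{IFAC Conference on Analysis and Design of Hybrid Systems}, pages 68--73, 2015.
\bibitem{chen} Y.~Chen, A.~Singletary, and A.~D. Ames. Guaranteed obstacle avoidance for multi-robot operations with limited actuation: a control barrier function approach. \emph{IEEE Control Systems Letters}, 5(1):127--132, 2021.
\bibitem{demaine} E.~D. Demaine, S.~P. Fekete, P.~Keldenich, H.~Meijer, and C.~Scheffer. Coordinated motion planning: reconfiguring a swarm of labeled robots with bounded stretch. \emph{SIAM Journal on Computing}, 48(6):1727--1762, 2019.
\bibitem{jankovic} M.~Jankovic and M.~Santillo. Collision avoidance and liveness of multi-agent systems with CBF-based controllers. arXiv:2012.10261, 2020.
\bibitem{kim} J.~Kim, Y.~Zhang, W.~Luo, and Y.~Lyu. A capability-aware backup-recoverability filter for heterogeneous multi-robot navigation. arXiv:2610.41188, 2026.
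\bibitem{kirszbraun} M.~D. Kirszbraun. \"Uber die zusammenziehende und Lipschitzsche Transformationen. \emph{Fundamenta Mathematicae}, 22:77--108, 1934.
\bibitem{minty} G.~J. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Mathematical Journal}, 29:341--346, 1962.
\bibitem{sah} C.~K. Sah and J.~Keshavan. Exact feasibility certification and optimal responsibility allocation for multi-robot CBF safety filters. arXiv:2609.14935, 2026.
\bibitem{wang16} L.~Wang, A.~D. Ames, and M.~Egerstedt. Safety barrier certificates for heterogeneous multi-robot systems. In \emph{American Control Conference}, 2016. arXiv:1609.00651.
\bibitem{wang17} L.~Wang, A.~D. Ames, and M.~Egerstedt. Safety barrier certificates for collisions-free multirobot systems. \emph{IEEE Transactions on Robotics}, 33(3):661--674, 2017.
\bibitem{wu} P.~Wu, S.~F. Ghoreishi, N.~Bastian, M.~Imani, T.~Lan, and M.~Imani. Ontology-compiled control barrier functions for heterogeneous robot teams. arXiv:2611.20306, 2026.
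\bibitem{xu} X.~Xu, P.~Tabuada, J.~W. Grizzle, and A.~D. Ames. Robustness of control barrier functions for safety critical control. In \emph{IFAC Conference on Analysis and Design of Hybrid Systems}, 2015.
\end{thebibliography}

\end{document}
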